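\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{infthm}[theorem]{Informal Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tg}{\texttt{textGrain}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
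\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks[1]

\title{Which cost matrix should \tg\ use?\\
Sharp detection limits for heavily edited, low-entropy text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \tg\ watermark couples each token with one of $m$ columns of a Gumbel cost matrix, and spends at most a fraction $\beta$ of the next-token entropy. \citet{bb} gave its detection boundary for tests based on pivots. We ask how much can be gained by changing the costs, the coupling and the detector together. We allow all unbiased token-level watermarks with fresh keys, and all detectors that see the key and the text but not the model. Risk is measured in the worst case over next-token distributions with top probability at most $1-\Delta$, for a given $\Delta\le1/2$. When the unedited fraction $\varepsilon_n$ of $n$ tokens tends to zero and the vocabulary grows, the limiting minimax risk is an explicit function of $n\varepsilon_n^2\cI$, and a sum test attains it. We compute the information $\cI$, with its sharp constant, in three regimes. First, $m$ columns always give $\cI\le m^2\Delta^2/(m+1)$. When $m\Delta\le1$ and $\beta$ exceeds an explicit threshold, a self-similar cost matrix attains this bound, whereas the Gumbel pivot retains a fraction of it that is at most $1/2$ for $m=2$ and tends to $1/3$ as $m\to\infty$. Second, when the entropy spent is $o(\Delta/m)$, cost rows drawn from a sphere (projected, if $m\le3$) are asymptotically optimal. Third, with no restriction on columns, an unbiased green-list watermark is exactly optimal for all $0<\beta<1$ and $\Delta\le1/4$, and the constant $1/4$ cannot be increased.
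\end{abstract}

\section{Introduction}\label{se:intro}

A watermark makes the output of a language model depend on a secret key. This dependence is what a detector finds, and it also reduces the diversity of the output once the key is fixed. \tg\ \citep{textgrain} controls the trade-off by solving an optimal transport problem under an entropy budget. \citet{bb} studied how well it can be detected after human edits. They found that a fixed number of transport columns shrinks the detectable region relative to Gumbel-max \citep{aaronson}, and that a sum test reaches the smaller boundary.

Their optimality statements take the Gumbel costs as given, their lower bounds cover tests that use one pivot per token, and their boundaries do not track constants. We optimize over costs, couplings and detectors, and we keep the constants. For heavily edited, low-entropy text, the picture is as follows.
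\begin{itemize}
\item For a fixed number of columns, no choice of costs or detector moves their boundary.
\item When the columns are the only active constraint, the best costs are \emph{self-similar}.
\item When the entropy budget is the only constraint and $\Delta\le1/4$, the best costs take \emph{two values}.
\end{itemize}

We first recall the mechanism. Let $\cW$ be a vocabulary of size $V\ge2$. For a next-token distribution (NTP) $P$, let $H(P)$ be its entropy and $\Delta(P)=1-\max_wP_w$. The key supplies a partition $g$ of $\cW$ into blocks, a matrix $(G_{bj})$ with one row per block, and an independent column $J\sim\Unif([m])$. With $P^{\rm blk}$ the vector of block probabilities, \tg\ solves
\begin{equation}\label{eq:ot}
\max_\pi\ \sum_{b,j}\pi(b,j)G_{bj}
\quad\text{subject to}\quad
\KL\bigl(\pi\,\|\,P^{\rm blk}\otimes\Unif([m])\bigr)\le\beta H(P),
\end{equation}
where $\pi$ ranges over couplings of $P^{\rm blk}$ and $\Unif([m])$. It draws a block from $\pi(\cdot\mid J)$ and then a token $W$ from $P$ restricted to that block. We call $G$ the cost matrix, although large entries are favoured. Its entries are i.i.d.\ Gumbel variables, and the \emph{pivot} is $G_{g(W),J}$ transformed to be uniform under the null. Three questions arise.
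\begin{itemize}
\item What is the smallest risk that any $m$-column watermark can achieve, if the detector may use the whole key?
\item Which costs achieve it, and how much does the Gumbel pivot lose?
\item What is optimal if the columns are dropped and only the entropy budget is kept?
\end{itemize}

Write $\xi_t$ for the keyed randomness at position $t$, and $Q(\cdot\mid\xi_t,P_t)$ for the watermarked token law. We use the mixture model for edits of \citet{lirobust} and \citet{bb}, stated for tokens instead of pivots. With $P_t^{\rm hum}$ the law of a human token and $\cF_{t-1}$ the past, we test
\begin{equation}\label{eq:mix}
\begin{split}
H_0&:\ W_t\mid\cF_{t-1},\xi_t\ \sim\ P_t^{\rm hum},\qquad 1\le t\le n,\\
H_1&:\ W_t\mid\cF_{t-1},\xi_t\ \sim\ (1-\varepsilon_n)P_t^{\rm hum}+\varepsilon_nQ(\cdot\mid\xi_t,P_t),\qquad 1\le t\le n.
\end{split}
\end{equation}
The NTPs are unknown to the detector and satisfy $\Delta(P_t)\ge\Delta$ for a given $\Delta\in(0,1/2]$.

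\begin{infthm}
Let $\varepsilon_n\to0$ and $V\to\infty$. Over all unbiased token-level watermarks with fresh keys, $m$ columns and budget $\beta$, and over all detectors, the smallest worst-case sum of errors in \eqref{eq:mix} is
\[
2\Phi\Bigl(-\tfrac12\sqrt{n\varepsilon_n^2\,\cI_m(\Delta,\beta)}\Bigr)+o(1),
\]
and a sum test attains it. Table~\ref{tab:main} gives $\cI_m$ in three regimes; $m=\infty$ means no column restriction.
\end{infthm}

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{The exact price of finitely many columns.} Theorem~\ref{thm:digit} shows that $\cI_m\le m^2\Delta^2/(m+1)$. The proof is a parity argument on triples of tokens. If $m\Delta\le1$ and $\beta\ge\beta_m(\Delta)$, defined in \eqref{eq:betam}, then costs built from random base-$m$ digits attain the bound. In that regime the Gumbel pivot is strictly suboptimal for every $m$, and loses a factor tending to $3$ as $m\to\infty$ (Proposition~\ref{prop:gumbel}).
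\item \textbf{The sharp constant under a weak budget.} Theorem~\ref{thm:weak} determines $\cI_m$ to first order when the entropy spent is $o(\Delta/m)$. Both branches of the fixed-column rate of \citet{bb} thus receive sharp constants, valid over all $m$-column schemes.
\item \textbf{The exact price of entropy calibration.} With no column restriction, a green list maximizes the information for all $\Delta\le1/4$ and $0<\beta<1$ (Theorem~\ref{thm:green}). This fails for $\Delta$ just above $1/4$ and $\beta$ near $1$.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{\small Optimal information per token. Here $\kappa=\beta\HH(\Delta)$, and $\gamma_m$ is given in Theorem~\ref{thm:weak}.}
\label{tab:main}
\begin{tabular}{@{}llll@{}}
\toprule
Columns & Regime & $\cI_m(\Delta,\beta)$ & Optimal costs\\
\midrule
$m<\infty$ & $m\Delta\le1$, $\beta\ge\beta_m(\Delta)$ & $m^2\Delta^2/(m+1)$ & self-similar\\[2pt]
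$m<\infty$ & $m\kappa/\Delta\to0$ & $(2+o(1))\gamma_m\Delta(1-\Delta)\kappa$ & spherical (projected if $m\le3$)\\[2pt]
$m=\infty$ & $\Delta\le1/4$, $0<\beta<1$ & \eqref{eq:greenvalue}; $\sim\beta\Delta$ as $\Delta\to0$ & Bernoulli\\
\bottomrule
\end{tabular}
\end{table}

The case of two columns already shows what goes wrong with independent entries.

\begin{example}
Let $m=2$ and $\beta\ge\beta_2(\Delta)$, and give every token its own block. If two tokens carry all the mass, the solution of \eqref{eq:ot} depends on a row only through $G_{w1}-G_{w2}$. The pivot reveals one of these two independent terms, and its information is at most $2\Delta^2/3$. Now take $G_{w1}\sim\Unif(0,1)$ and $G_{w2}=1-G_{w1}$. One entry determines the row, and the sum of the selected entries has information $4\Delta^2/3$. By Theorem~\ref{thm:digit}, this is the largest value for two columns.
\end{example}

\subsection{Notations}
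We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\ind$ for the all-ones vector or an indicator. The standard normal distribution function is $\Phi$. The binary entropy is $\HH$, and $\kl(x,y)$ is the Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$. A prime on a random variable denotes an independent copy. Throughout, $\kappa=\beta\HH(\Delta)$ and $\cP_\Delta=\{P:\Delta(P)\ge\Delta\}$. For tokens $a\ne b$, the NTP $P^{ab}$ puts mass $1-\Delta$ on $a$ and $\Delta$ on $b$. The parameters $V,m,\Delta,\beta$ may depend on $n$.

\section{Minimax risk over all watermarks}\label{sec:risk}

This section defines the class of watermarks and reduces the testing problem to an extremal problem about two tokens. All proofs are in the appendix, and none uses a result of \citet{bb}.

\subsection{Preliminaries: schemes and detectors}

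\begin{definition}[Schemes]\label{def:scheme}
Let $\Delta\in(0,1/2]$ and $\beta\in(0,1]$. A scheme consists of a random key $\xi$ and token laws $Q(\cdot\mid\xi,P)$. It belongs to $\cS_\infty$ if, for every $P\in\cP_\Delta$,
\begin{equation}\label{eq:scheme}
\E\,Q(\cdot\mid\xi,P)=P,\qquad
\E\KL\bigl(Q(\cdot\mid\xi,P)\,\|\,P\bigr)\le\beta H(P).
\end{equation}
It belongs to $\cS_m$, for an integer $m\ge2$, if $\xi=(T,J)$ with $J\sim\Unif([m])$ independent of $T$, and \eqref{eq:scheme} holds conditionally on $T$.
\end{definition}

The \emph{table} $T$ is an arbitrary random object. In particular, \tg\ belongs to $\cS_m$ with $T=(g,G)$, whatever the law of the partition and the costs. Like \citet{bb}, we assume that the keyed randomness is fresh at each position.

\begin{assumption}\label{ass:fresh}
The pairs $(\xi_t,W_t)$ are adapted to a filtration $(\cF_t)$ and follow \eqref{eq:mix}. The key $\xi_t$ is a copy of $\xi$ independent of $\cF_{t-1}$. The laws $P_t\in\cP_\Delta$ and $P_t^{\rm hum}$ are $\cF_{t-1}$-measurable and otherwise arbitrary.
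\end{assumption}

A detector is any function $\phi_n\in[0,1]$ of $(\xi_t,W_t)_{t\le n}$. For $m\in\{2,3,\dots,\infty\}$, the minimax risk is
\[
R_n^{(m)}=\inf_{\text{scheme}\,\in\,\cS_m}\ \inf_{\phi_n}
\Bigl\{\sup_{H_0}\E\phi_n+\sup_{H_1}\E(1-\phi_n)\Bigr\},
\]
where the suprema run over all laws allowed by Assumption~\ref{ass:fresh}. Our lower bounds use only NTPs with $\Delta(P)=\Delta$. All results therefore also hold for the class $\Delta\le\Delta(P)\le2\Delta$ used by \citet{bb}.

\subsection{Theoretical guarantees: reduction to pair rules}

A pair rule says how often a rare token with label $U'$ replaces a common token with label $U$.

\begin{definition}[Pair rules and information]\label{def:pair}
A pair rule consists of i.i.d.\ labels $U,U'$, an independent shared variable $\zeta$, and a function $\rho=\rho(U,U',\zeta)\in[0,1]$. It is \emph{$\infty$-admissible} if
\begin{equation}\label{eq:adm}
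\E\rho=\Delta,\qquad \E\kl(\rho,\Delta)\le\kappa .
\end{equation}
It is \emph{$m$-admissible} if $\zeta=(T,J)$ with $J\sim\Unif([m])$ independent of $T$, and \eqref{eq:adm} holds conditionally on $(T,U,U')$. Its \emph{score} is
\[
s(U,\zeta)=\E\bigl[\rho(U',U,\zeta)-\rho(U,U',\zeta)\mid U,\zeta\bigr],
\]
and its \emph{information} is $\E s^2$. Let $\cI_m(\Delta,\beta)$ be the supremum of $\E s^2$ over $m$-admissible rules.
\end{definition}

Each rule defines a \emph{pair scheme}. The key consists of $\zeta$ and i.i.d.\ labels $(U_w)_{w\in\cW}$. Every $P\in\cP_\Delta$ is a mixture of the NTPs $P^{ab}$. The generator draws $(a,b)$ from this mixture with private randomness, outputs $b$ with probability $\rho(U_a,U_b,\zeta)$, and outputs $a$ otherwise. The associated sum test rejects when
\begin{equation}\label{eq:sumtest}
\sum_{t=1}^n s(U_{t,W_t},\zeta_t)>\tfrac12n\varepsilon_n\E s^2 .
\end{equation}

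\begin{theorem}[Limiting minimax risk]\label{thm:risk}
Grant Assumption~\ref{ass:fresh}. Suppose $\varepsilon_n\to0$ and $n\varepsilon_n^2\cI_m(\Delta,\beta)\to\tau\in[0,\infty]$. If $V\ge V_0\ge2$ for all large $n$, then
\[
2\Phi\Bigl(-\frac{V_0}{V_0-1}\frac{\sqrt\tau}2\Bigr)\le\liminf_nR_n^{(m)}
\le\limsup_nR_n^{(m)}\le2\Phi\Bigl(-\frac{\sqrt\tau}2\Bigr).
\]
In particular, $R_n^{(m)}\to2\Phi(-\sqrt\tau/2)$ if $V\to\infty$. For $\tau>0$, the upper bound is achieved by the pair scheme and the test \eqref{eq:sumtest} of any $m$-admissible rules with $\E s^2/\cI_m\to1$.
\end{theorem}

Thus the text length needed for a given risk is proportional to $1/\cI_m$. It remains to compute $\cI_m$, which requires maximizing a convex function over an infinite-dimensional set.

\section{Optimal costs with finitely many columns}\label{sec:finite}

For fixed $m$, \citet{bb} give the pivot information of \tg\ as of order $\Delta\min\{\Delta,\kappa\}$. We treat the two branches of this minimum in turn.

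\subsection{A strong entropy budget}

Placing all the mass of the rare token in one column is possible when $m\Delta\le1$. It spends the entropy fraction
\begin{equation}\label{eq:betam}
\beta_m(\Delta)=1-\frac{\HH(m\Delta)}{m\HH(\Delta)}\le\frac{\log(em)}{\log(1/\Delta)} .
\end{equation}
For fixed $m$ and $\beta$, both $m\Delta\le1$ and $\beta\ge\beta_m(\Delta)$ therefore hold once $\Delta$ is small. The design problem is to choose the column so that a detector can recognize the choice without knowing the other token.

Give each token an infinite string $U_w=(U_{w,1},U_{w,2},\dots)$ of i.i.d.\ uniform digits in $[m]$. The \emph{digit rule} finds the first index $k$ at which $U_a$ and $U_b$ differ, and sends the rare token $b$ to column $U_{b,k}$. The rule and the associated \emph{digit costs} are
\begin{equation}\label{eq:digit}
\rho(U_a,U_b,J)=m\Delta\,\ind\{U_{b,k}=J\},\qquad
G_{wj}=\sum_{i\ge1}m^{-i}\ind\{U_{w,i}=j\}.
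\end{equation}
Each row of $G$ is uniform on a self-similar set made of $m$ copies of itself at scale $1/m$. This set is a segment for $m=2$, and a Sierpi\'nski gasket with ratio $1/3$ for $m=3$.

\begin{theorem}[The price of $m$ columns]\label{thm:digit}
Let $2\le m<\infty$.
\begin{enumerate}
\item[(a)] For all $\Delta\in(0,1/2]$ and $\beta\in(0,1]$, $\ \cI_m(\Delta,\beta)\le m^2\Delta^2/(m+1)$.
\item[(b)] If $m\Delta\le1$ and $\beta\ge\beta_m(\Delta)$, equality holds and is attained by the digit rule.
\item[(c)] Fix $m$, and grant the conditions of (b) and of Theorem~\ref{thm:risk} with $\tau>0$. Run \eqref{eq:ot} with singleton blocks and the digit costs, and reject when
\[
\sum_{t=1}^n\Bigl\{G_{t,W_tJ_t}-\frac1{m(m-1)}\Bigr\}>\frac{n\varepsilon_n\Delta}{2(m+1)} .
\]
The worst-case sum of errors is at most $2\Phi(-\sqrt\tau/2)+o(1)$.
\end{enumerate}
\end{theorem}

Part (c) says that, in this regime, the transport program of \tg\ can be kept and only its costs need to change. Neither the digit costs nor the statistic depends on $\Delta$, $\beta$ or $\varepsilon_n$.

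\begin{remark}[A multivariate Gini inequality]
Let $S$ be a square-integrable random vector in $\R^m$. Apply (a), with $\Delta=1/m$ and $\beta=1$, to the rule that picks a column maximizing $S'_j-S_j$. Identity \eqref{eq:parts} and the Cauchy--Schwarz inequality give
\[
\E\max_{j\in[m]}(S_j'-S_j)\le\sqrt{\frac m{m+1}}\ \bigl(\E|S-\E S|^2\bigr)^{1/2},
\]
with equality for a row of digit costs. The case $m=2$ is the classical bound on Gini's mean difference \citep{plackett}.
\end{remark}

\subsection{The loss of the Gumbel pivot}

We next compare this optimum with every test that uses only the pivots of the original scheme. These include the sum test of \citet{textgrain} and the multiscale scan of \citet{bb}.

\begin{proposition}\label{prop:gumbel}
There are constants $c_m$, depending only on $m$, with
\[
c_m\le1-1/m\qquad\text{and}\qquad\lim_{m\to\infty}c_m=1/3,
\]
for which the following holds. Let $m\Delta\le1$ and $\beta\ge\beta_m(\Delta)$, and let $f$ be the pivot density of \tg\ with Gumbel costs at the NTP $P^{ab}$. Then $\int_0^1(f-1)^2\le c_m\cI_m(\Delta,\beta)$, with equality for singleton blocks. If $\varepsilon_n\to0$ and $n\varepsilon_n^2c_m\cI_m\to\tau'$, every test based on the pivots has worst-case sum of errors at least $2\Phi(-\sqrt{\tau'}/2)-o(1)$.
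\end{proposition}

To match the limiting risk of the digit rule, such a test needs at least twice as many tokens when $m=2$, and at least $3-o(1)$ times as many as $m\to\infty$.

\subsection{A weak entropy budget}

Under a weak budget, the mass of the rare token can only be perturbed slightly across the columns. The entropy constraint is then approximately a Euclidean ball, and the optimal costs become rotation invariant.

\begin{theorem}[Weak budget]\label{thm:weak}
Let $2\le m<\infty$, $\Delta\in(0,1/2]$ and $\beta\in(0,1]$ vary so that $m\kappa/\Delta\to0$. Then
\[
\cI_m(\Delta,\beta)=(2+o(1))\,\gamma_m\,\Delta(1-\Delta)\,\kappa .
\]
Here $\gamma_2=4/3$ and $\gamma_3=\pi^2/6$. For $m\ge4$, $\gamma_m=(\E|\Theta-\Theta'|)^2$ with $\Theta$ uniform on the unit sphere of $\R^{m-1}$. The value is attained to first order by rules in which $\rho-\Delta$ is proportional to $(U'_J-U_J)/|U'-U|$, with labels in $\ind^\perp\cong\R^{m-1}$. For $m\ge4$ the labels are uniform on the sphere. For $m\le3$ they are the first $m-1$ coordinates of a uniform point on a sphere in $\R^3$.
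\end{theorem}

\section{Optimal costs under an entropy budget alone}\label{sec:green}

\citet{bb} show by example that entropy calibration need not cost as much as it does in \tg. We now determine its exact cost. For $u\in(0,1/2)$ and $t\in\R$, put
\[
u_t=\frac{ue^t}{1-u+ue^t}.
\]
A \emph{green-list rule} has Bernoulli$(x)$ labels, where $1$ means green, and $\rho=u_{d(U'-U)}$ for some $d>0$. It adds $d$ to the logit of a green token, as in \citet{kirchenbauer}, and adjusts the base probability $u$ to remove the bias. Its score is $(u_d-u_{-d})(U-x)$, so the test \eqref{eq:sumtest} counts green tokens. With $\omega=x(1-x)$, the rule is unbiased and spends the whole budget exactly when
\begin{align}
(1-2\omega)u+\omega(u_d+u_{-d})&=\Delta,\label{eq:mean}\\
(1-2\omega)\HH(u)+\omega\{\HH(u_d)+\HH(u_{-d})\}&=(1-\beta)\HH(\Delta).\label{eq:ent}
\end{align}

\begin{theorem}[The price of entropy calibration]\label{thm:green}
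\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\Delta\le1/4$ and $0<\beta<1$. A green-list rule attains $\cI_\infty(\Delta,\beta)$, and
\begin{equation}\label{eq:greenvalue}
\cI_\infty(\Delta,\beta)=\max\ \omega\,(u_d-u_{-d})^2,
\end{equation}
where the maximum is over $\omega\in(0,1/4]$, $u\in(0,1/2)$ and $d>0$ satisfying \eqref{eq:mean} and \eqref{eq:ent}.
\item[(b)] As $\Delta\to0$, $\ \cI_\infty(\Delta,\beta)=(1+o(1))\beta\Delta$, uniformly in $\beta\in(0,1]$.
\item[(c)] For each $\Delta\in(1/4,1/3]$ and all $\beta$ close enough to $1$, every green-list rule is strictly suboptimal.
\end{enumerate}
\end{theorem}

The competitors in (a) include continuous and heavy-tailed costs, costs that are dependent across tokens, and schemes that use the key to decide which positions to watermark. Combining the three theorems gives the boundaries over whole classes of schemes.

\begin{corollary}[Phase diagram]\label{cor:phase}
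Grant Assumption~\ref{ass:fresh}. Let $V\to\infty$, $\varepsilon_n\asymp n^{-p}$, $\Delta\asymp n^{-q}$ and $\beta\asymp n^{-r}$, with $p,q>0$ and $r\ge0$.
\begin{itemize}
\item For fixed $m<\infty$, $R_n^{(m)}\to0$ if $2p+2q+r<1$, and $R_n^{(m)}\to1$ if $2p+2q+r>1$.
\item $R_n^{(\infty)}\to0$ if $2p+q+r<1$, and $R_n^{(\infty)}\to1$ if $2p+q+r>1$.
\end{itemize}
\end{corollary}

The first boundary is the one that \citet{bb} state for pivot tests of \tg. It cannot be improved by any other $m$-column scheme, or by a detector that reads the entire table.

\section{Discussion}

For heavily edited text, a sum test is minimax optimal, including the constant, once the costs are chosen correctly. The correct costs depend on the active constraint. They are self-similar when only the columns bind, spherical under a weak budget with finitely many columns, and two-valued when only the budget binds and $\Delta\le1/4$.

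Several cases remain open. For finite $m$, we have not determined $\cI_m$ at intermediate budgets, or when $m\Delta>1$ and the budget is not weak. We have not determined $\cI_\infty$ for $\Delta>1/4$. The guarantees are worst-case statements in the limit $\varepsilon_n\to0$, so they do not rank schemes on high-entropy or lightly edited text. The schemes of Theorems~\ref{thm:weak} and~\ref{thm:green} are tuned to $\Delta$. Finally, Assumption~\ref{ass:fresh} excludes repeated contexts and schemes that couple several positions.

\section*{AI usage statement}
This paper, including its proofs, was written by an AI model.

\clearpage
\appendix
\begin{center}\Large Appendix\end{center}
Appendix~\ref{app:lit} reviews earlier work and credits the ideas we borrow. The remaining appendices contain the proofs.

\section{Related Literature}\label{app:lit}

The closest work on design is by Tsur and coauthors. \citet{tsurcc} optimize one-shot detection over tests that match a random partition of the vocabulary with uniform side information. The first digit in \eqref{eq:digit} is their correlated-channel construction with an i.i.d.\ partition. Alone it has information $(m-1)\Delta^2$. The recursion on ties, and the converse over all tables and detectors, are what Theorem~\ref{thm:digit} adds. \citet{heavywater} maximize the worst-case mean gap over binary scores. They then compare several continuous score laws, without identifying an optimal one. Neither paper imposes an entropy budget. Green lists are due to \citet{kirchenbauer}, and \citet{xie} make them unbiased by maximal coupling. \citet{gloaguen} derive watermarks from constrained optimization problems, and \citet{sander} compare a sampler with the best coupling for a given score at equal entropy loss. We optimize the score law as well.

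On the side of limits, \citet{huang} and \citet{he} characterize optimal type~II errors at a given type~I error. \citet{textgrain} show that entropy loss is necessary for detection, even by a detector that knows both joint laws. \citet{lattimore} proves that Gumbel-max is nearly optimal for model-agnostic detection with i.i.d.\ NTPs. We borrow from that paper the use of a permutation-symmetric prior on the NTPs. The class $\cP_\Delta$ and the role of its extreme points come from \citet{liframework}, and also appear in \citet{tsurcc,heavywater}.

Our extremal arguments have several antecedents. The identity on triples behind Theorem~\ref{thm:digit} is a matrix version of the relation between scores and circular triads of \citet{kendall}; see also \citet{jiang}. Iterated blow-ups such as \eqref{eq:digit} are extremal in other problems on triangles \citep{balogh}. The extremal laws in Lemma~\ref{lem:gini} are known from the study of attractive--repulsive energies \citep{carrillo,frank}, and we include a short proof only for completeness. The optimality of two-point laws for the cubic kernel in Lemma~\ref{lem:kernel} is also known \citep{davies}. The work in that lemma lies in comparing our kernel with the cubic one. The function $K$ of Appendix~\ref{app:green} is the cumulant generating function that appears in the mean-field Blume--Emery--Griffiths model \citep{ellis}.

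\section{Proof of Theorem~\ref{thm:risk}}

For any pair rule, $|s|\le1$ and $\E[s\mid\zeta]=0$. Exchanging $U$ and $U'$ shows that, for square-integrable $h$,
\begin{equation}\label{eq:parts}
\E\bigl[\rho(U,U',\zeta)\{h(U',\zeta)-h(U,\zeta)\}\bigr]=\E\bigl[s(U,\zeta)h(U,\zeta)\bigr].
\end{equation}
We need two standard limit statements.

\begin{lemma}\label{lem:lan}
Consider two laws of $n$ i.i.d.\ observations with likelihood ratio $L_n=\prod_t(1+X_t)$, where $|X_t|\le\varepsilon_n\to0$ and $\limsup n\E_0X_1^2\le\tau$. Every test has sum of errors at least $2\Phi(-\sqrt\tau/2)-o(1)$.
\end{lemma}

\begin{proof}
Assume $\tau<\infty$, and pass to a subsequence on which $n\E_0X_1^2\to\sigma^2\le\tau$. Under the null, $\sum_tX_t\Rightarrow N(0,\sigma^2)$ by Lindeberg's theorem. Also $\sum_tX_t^2\to\sigma^2$ in probability, since its variance is $O(\varepsilon_n^2)$. Hence $\log L_n\Rightarrow N(-\sigma^2/2,\sigma^2)$. The smallest sum of errors is $\E_0\min(1,L_n)$, which tends to $2\Phi(-\sigma/2)$.
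\end{proof}

\begin{lemma}\label{lem:sum}
Let a scheme and a function $|s(\xi,w)|\le1$ satisfy the following, for some $I=I_n>0$ and a constant $C$.
\begin{enumerate}
\item[(i)] For each $w$, $\E s(\xi,w)=0$ and $\E s(\xi,w)^2=I$.
\item[(ii)] For each $P\in\cP_\Delta$ and $W\sim Q(\cdot\mid\xi,P)$, $\E s(\xi,W)\ge I$ and $\E s(\xi,W)^2\le CI$.
\end{enumerate}
If $\varepsilon_n\to0$ and $n\varepsilon_n^2I\to\tau\in(0,\infty]$, then both worst-case errors of the test $\ind\{\sum_ts(\xi_t,W_t)>n\varepsilon_nI/2\}$ are at most $\Phi(-\sqrt\tau/2)+o(1)$.
\end{lemma}

\begin{proof}
Take any sequence of null or alternative laws, and put $\mu_t=\E[s(\xi_t,W_t)\mid\cF_{t-1}]$. Under $H_0$, $\mu_t=0$. Under $H_1$, $\mu_t\ge\varepsilon_nI$ and $\mu_t^2\le\varepsilon_n^2CI$. In both cases the conditional variance is $I(1+O(\varepsilon_n))$, uniformly. The centred increments are bounded by $2$, and $nI\to\infty$. The martingale central limit theorem \citep[Corollary~3.1]{hall} gives $\sum_t\{s(\xi_t,W_t)-\mu_t\}/\sqrt{nI}\Rightarrow N(0,1)$. Either error requires a one-sided deviation of this variable by at least $\varepsilon_n\sqrt{nI}/2$.
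\end{proof}

\paragraph{Lower bound.}
Fix a scheme in $\cS_m$. By unbiasedness, $Q(\cdot\mid\xi,P^{ab})$ is almost surely supported on $\{a,b\}$. Define a pair rule with labels uniform on $\cW$, shared variable $\xi$, and
\[
\rho(a,b,\xi)=Q(b\mid\xi,P^{ab})\quad(a\ne b),\qquad\rho(a,a,\xi)=\Delta .
\]
It is $m$-admissible by \eqref{eq:scheme}, so $\E s^2\le\cI_m$.

Let $(a_t,b_t)$ be i.i.d.\ uniform ordered pairs of distinct tokens, measurable with respect to $\cF_0$, and take $P_t=P_t^{\rm hum}=P^{a_tb_t}$. The observations $(\xi_t,W_t)$ are then i.i.d.\ under both hypotheses. Under $H_0$, $W_t$ is uniform and independent of $\xi_t$. The likelihood ratio at $(\xi,w)$ is
\[
1-\varepsilon_n+\frac{\varepsilon_n}{V-1}\sum_{a\ne w}\{\rho(a,w,\xi)+1-\rho(w,a,\xi)\}
=1+\varepsilon_n\frac V{V-1}s(w,\xi),
\]
and it differs from $1$ by at most $\varepsilon_n$. Lemma~\ref{lem:lan}, applied along any sequence of schemes, gives the lower bound.

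\paragraph{Upper bound.}
The case $\tau=0$ is trivial. An extreme point of the polytope $\cP_\Delta$ has at most one coordinate strictly between $0$ and $1-\Delta$. Since $\Delta\le1/2$, it is some $P^{ab}$. A fixed triangulation therefore writes each $P\in\cP_\Delta$ measurably as a mixture of the $P^{ab}$.

The pair scheme of an $m$-admissible rule is unbiased. By joint convexity of $\KL$ and concavity of entropy,
\[
\E\KL\bigl(Q(\cdot\mid\xi,P)\,\|\,P\bigr)\le\beta\HH(\Delta)\le\beta H(P).
\]
For $m<\infty$, both statements hold conditionally on the table $(T,(U_w)_w)$. The scheme thus lies in $\cS_m$.

Put $s(\xi,w)=s(U_w,\zeta)$ and $I=\E s^2$. Condition (i) of Lemma~\ref{lem:sum} holds. Given the private pair $(a,b)$, identity \eqref{eq:parts} with $h=s$ gives $\E s(\xi,W)=I$. Since $W\in\{a,b\}$, also $\E s(\xi,W)^2\le2I$. Lemma~\ref{lem:sum} completes the proof. \qed

\section{Proofs for Section~\ref{sec:finite}}

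\subsection{Proof of Theorem~\ref{thm:digit}}

\paragraph{(a).}
On antisymmetric $m\times m$ matrices, define the quadratic form
\[
N(Y)=|Y\ind|^2+\sum_{i<j}Y_{ij}^2 .
\]
The vector $y=Y\ind$ has zero sum, so $\sum_{i<j}(y_i-y_j)^2=m|y|^2$. Also $|y|^2=\sum_{i<j}Y_{ij}(y_i-y_j)$. By Cauchy--Schwarz, $|y|^2\le m\sum_{i<j}Y_{ij}^2$, and hence
\begin{equation}\label{eq:N}
N(Y)\ge\frac{m+1}m|Y\ind|^2 .
\end{equation}

Take an $m$-admissible rule and condition on $T$. For almost every pair of labels, the numbers $\rho(U,U',T,j)/(m\Delta)$, $j\in[m]$, form a probability vector. Let $U_1,U_2,U_3$ be i.i.d.\ labels. Given them, draw for each ordered pair $k\ne l$ an independent column $j_{kl}$ from the vector attached to $(U_k,U_l)$. Put
\[
Y_{kl}=e_{j_{kl}}e_{j_{lk}}^\top-e_{j_{lk}}e_{j_{kl}}^\top=-Y_{lk},
\qquad Z=Y_{12}+Y_{23}+Y_{31}.
\]
Either $Y_{kl}=0$, or it has a single nonzero entry $\pm1$ above the diagonal and $N(Y_{kl})=3$. We claim that always
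\begin{equation}\label{eq:parity}
N(Y_{12})+N(Y_{23})+N(Y_{31})-N(Z)\le6 .
\end{equation}
This is clear if one of the three matrices vanishes. Otherwise the integer $\sum_{i<j}Z_{ij}$ is odd, and so is $\sum_{i<j}Z_{ij}^2$. If the latter is at least $3$, then $N(Z)\ge3$. If it equals $1$, then $Z$ has a single nonzero entry above the diagonal, and $N(Z)=3$. This proves \eqref{eq:parity}.

Given $U_2$, the matrices $Y_{12}$ and $Y_{32}=-Y_{23}$ are independent, with a common mean $\bar Y$. In the inner product associated with $N$, this gives $\E\langle Y_{12},Y_{23}\rangle=-\E N(\bar Y)$. The other two cross terms in $N(Z)$ have the same expectation. The left side of \eqref{eq:parity} thus has mean $6\E N(\bar Y)$, so $\E N(\bar Y)\le1$. Finally, the $j$th coordinate of $\bar Y\ind$ is $s(U_2,T,j)/(m\Delta)$. By \eqref{eq:N},
\[
\E s^2=\frac{(m\Delta)^2}m\,\E|\bar Y\ind|^2\le\frac{m^2\Delta^2}{m+1}.
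\]

\paragraph{(b).}
Two digit strings differ almost surely. Given them, $\rho$ equals $m\Delta\le1$ in one column and $0$ in the others. Its mean over $J$ is $\Delta$, and the mean of $\kl(\rho,\Delta)$ is $\HH(\Delta)-\HH(m\Delta)/m=\beta_m(\Delta)\HH(\Delta)$. So the rule is $m$-admissible. This entropy loss is at most $\Delta\log(em)$, and $\HH(\Delta)\ge\Delta\log(1/\Delta)$, which gives the inequality in \eqref{eq:betam}.

Write $U=(U_k)_{k\ge1}$ for a single digit string. Given $U$ and a digit $j\ne U_k$, the probability that $U'$ first differs from $U$ at index $k$ and has $U'_k=j$ is $m^{-k}$. Therefore
\[
s(U,J)=m\Delta\sum_{k\ge1}m^{-k}\bigl[(m-1)\ind\{U_k=J\}-\ind\{U_k\ne J\}\bigr]
=m^2\Delta\sum_{k\ge1}m^{-k}\Bigl[\ind\{U_k=J\}-\frac1m\Bigr].
\]
The terms are independent and centred given $J$, so
\[
\E s^2=m^4\Delta^2\cdot\frac{m-1}{m^2}\cdot\frac1{m^2-1}=\frac{m^2\Delta^2}{m+1}.
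\]

\paragraph{(c).}
By the last computation, $s(U_w,J)=m^2\Delta\{G_{wJ}-1/(m(m-1))\}$. The program \eqref{eq:ot} thus maximizes the mean of $s$ given the table. The pair scheme of the digit rule is feasible for almost every table, so the maximizer satisfies $\E s(\xi,W)\ge\cI_m$. Every coupling has $Q(w\mid\xi,P)\le mP_w$, so $\E s(\xi,W)^2\le m\cI_m$. Apply Lemma~\ref{lem:sum} with $C=m$. \qed

\subsection{Proof of Proposition~\ref{prop:gumbel}}

If $a$ and $b$ share a block, the pivot is uniform. A random partition therefore multiplies $f-1$ by the probability that it separates them, and it suffices to treat singleton blocks. An increasing affine change of the costs does not affect \eqref{eq:ot}, so let the rows of $a$ and $b$ be standard Gumbel vectors $Z$ and $Z'$.

The almost surely unique solution of \eqref{eq:ot} puts all the mass of $b$ in the column $j^*=\argmax_j(Z'_j-Z_j)$. This is an $m$-admissible pair rule whose labels are the rows. Relative to the Gumbel law, the selected entry has density $1+m\Delta h$, where
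\[
h=\alpha_+-\alpha_-,\qquad
\alpha_+(z)=\Pp(j^*=1\mid Z'_1=z),\qquad
\alpha_-(z)=\Pp(j^*=1\mid Z_1=z).
\]
Hence $\int(f-1)^2=c_m\cI_m$ with $c_m=(m+1)\E h(Z_1)^2$. Since $|f-1|\le1$, the risk bound follows from Lemma~\ref{lem:lan} with $P_t=P_t^{\rm hum}=P^{ab}$.

Let $D_j=s(Z,j)/(m\Delta)$ for this rule, and $S_j=h(Z_j)$. Then $\sum_jD_j=0$ and $\E[D_j\mid Z_j]=S_j$, and the $S_j$ are i.i.d.\ and centred. Theorem~\ref{thm:digit}(a) gives $\E|D|^2\le m/(m+1)$. With $\bar S$ the average of the $S_j$,
\[
m\E S_1^2=\E\langle D,S-\bar S\ind\rangle\le\Bigl(\frac m{m+1}\Bigr)^{1/2}\bigl((m-1)\E S_1^2\bigr)^{1/2}.
\]
This rearranges to $c_m\le1-1/m$.

For the limit, use the standard exponential variables $E_j=e^{-Z_j}$ and $E'_j=e^{-Z'_j}$. We have $\Pp(j^*=1\mid Z)=E_1/\sum_jE_j$. By Jensen's inequality, $m\E\alpha_-(Z_1)^2\le2/(m+1)\to0$. At $E'_1=y/m$, the function $\alpha_+$ equals
\[
A_m(y)=\E\Bigl(1+\frac y{mE_1}\Bigr)^{-(m-1)}\longrightarrow A(y)=\E e^{-y/E_1}.
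\]
Both $e^{-y/m}A_m(y)$ and $A(y)$ integrate to $1$ over $(0,\infty)$, so the first converges to the second in $L^1$ by Scheff\'e's lemma. Since $A_m\le1$,
\[
m\E\alpha_+(Z_1')^2=\int_0^\infty e^{-y/m}A_m(y)^2\dd y
\longrightarrow\int_0^\infty A(y)^2\dd y=\E\frac{E_1E_2}{E_1+E_2}=\frac13 .
\]
The last step uses that $E_1/(E_1+E_2)$ is uniform and independent of $E_1+E_2$. Thus $c_m\to1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{lemma}\label{lem:gini}
If $S$ is a random vector in $\R^{m-1}$ with $\E|S|^2=1$, then $\E|S-S'|\le\sqrt{\gamma_m}$. Equality holds for the label laws of Theorem~\ref{thm:weak}, after normalization.
\end{lemma}

\begin{proof}
Put $k=m-1$, and let $\Theta$ be uniform on the unit sphere of $\R^k$, independently of $S,S'$.

Let $k\le2$. A real variable $X$ satisfies $\E|X-X'|\le(4\E X^2/3)^{1/2}$, with equality for centred uniform laws \citep{plackett}. Applying this to $\langle\Theta,S\rangle$ given $\Theta$, and then Jensen's inequality,
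\[
\E|\Theta_1|\cdot\E|S-S'|=\E|\langle\Theta,S-S'\rangle|\le\sqrt{4/(3k)} .
\]
Here $\E|\Theta_1|$ is $1$ for $k=1$ and $2/\pi$ for $k=2$, which gives $\gamma_2$ and $\gamma_3$. For the stated laws, all one-dimensional projections are uniform on the same interval by Archimedes' theorem, so equality holds.

Let $k\ge3$, and write $\E|x-\Theta|=\psi(|x|)$. This function of $x$ is $C^2$, with Laplacian $(k-1)\E|x-\Theta|^{-1}$. The Laplacian is radial and superharmonic, because $|x|^{-1}$ is superharmonic for $k\ge3$. It is therefore nonincreasing in $|x|$. By the divergence theorem, $k\psi'(r)/r$ is its average over the ball of radius $r$, and so is also nonincreasing. Thus $\psi(r)$ is concave in $r^2$, and $\E|S-\Theta|\le\psi(1)=\E|\Theta-\Theta'|$. The energy inequality $\E|S-S'|+\E|\Theta-\Theta'|\le2\E|S-\Theta|$ \citep{szekely} completes the proof.
\end{proof}

Put $\varrho^2=2\Delta(1-\Delta)\kappa$. For $y=\Delta(1+o(1))$, Taylor's theorem gives
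\begin{equation}\label{eq:taylor}
\kl(y,\Delta)=(1+o(1))\frac{(y-\Delta)^2}{2\Delta(1-\Delta)} .
\end{equation}
Take an $m$-admissible rule, condition on $T$, and define vectors in $\ind^\perp$ by
\[
X_j=\{\rho(U,U',T,j)-\Delta\}/\sqrt m,\qquad D_j(U)=s(U,T,j)/\sqrt m .
\]
In every column, $(\sqrt\rho-\sqrt\Delta)^2\le\kl(\rho,\Delta)\le m\kappa=o(\Delta)$. So \eqref{eq:taylor} applies uniformly over rules, and the budget gives $|X|\le(1+o(1))\varrho$. By \eqref{eq:parts} and Lemma~\ref{lem:gini},
\[
\E s^2=\E|D(U)|^2=\E\langle X,D(U')-D(U)\rangle\le(1+o(1))\,\varrho\sqrt{\gamma_m\E s^2}.
\]
This is the upper bound.

Conversely, take normalized extremal labels and $X=\tilde\varrho\,(U'-U)/|U'-U|$ with $\tilde\varrho\le\varrho$. Then $|\rho-\Delta|\le\sqrt m\varrho=o(\Delta)$. By \eqref{eq:taylor}, the rule is $m$-admissible for some $\tilde\varrho=(1-o(1))\varrho$. Identity \eqref{eq:parts} gives $\E\langle D(U),U\rangle=\tilde\varrho\sqrt{\gamma_m}$, and Cauchy--Schwarz gives $\E s^2\ge\tilde\varrho^2\gamma_m$. \qed

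\section{Proofs for Section~\ref{sec:green}}\label{app:green}

We bound the information of every rule by an interaction energy, show that a two-point law maximizes this energy, and then find a green-list rule that meets the bound. For $u\in(0,1/2)$, put $v=2u(1-u)$, $\eta=1-2u$, $A=(\eta+\eta^{-1})/2$, and
\[
K(t)=\log(1-u+ue^t)+\log(1-u+ue^{-t})=\log\{1+v(\cosh t-1)\}.
\]
Then $K'(t)=u_t-u_{-t}$. The function $z(t)=1-u_t-u_{-t}=\eta e^{-K(t)}$ decreases from $\eta$ to $0$ on $[0,\infty)$. Direct computation gives $(K')^2=1-2Az+z^2$ and $z'=-zK'$. Differentiating,
\begin{equation}\label{eq:derivs}
K''=z(A-z),\qquad K'''=zK'(2z-A),\qquad K''''=z\Psi(z),
\end{equation}
where $\Psi(z)=A-(3A^2+4)z+12Az^2-6z^3$. We also use
\begin{equation}\label{eq:F}
F(t)=tK'(t)-2K(t),\qquad K'(t)=(1-e^{-K(t)})\coth(t/2).
\end{equation}
Note that for $\omega=1/4$, equation \eqref{eq:mean} reads $\eta+z(d)=2-4\Delta$.

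\subsection{Four lemmas}

\begin{lemma}[Duality]\label{lem:dual}
Let $u\in(0,1/2)$, $\lambda>0$ and $\varphi(t)=K(t)-\lambda t^2/2$. For an $\infty$-admissible rule, put $X=s(U,\zeta)/\lambda$ and $\tilde X=s(U',\zeta)/\lambda$. Then
\[
\frac{\E s^2}{2\lambda}\le\kappa+\kl(\Delta,u)+\tfrac12\E\varphi(\tilde X-X).
\]
Equality holds if $\rho=u_{\tilde X-X}$ and $\E\kl(\rho,\Delta)=\kappa$.
\end{lemma}

\begin{proof}
The Gibbs inequality states that $\rho t\le\kl(\rho,u)+\log(1-u+ue^t)$, with equality when $\rho=u_t$. Set $t=\tilde X-X$ and take expectations. By \eqref{eq:parts}, the left side has mean $\E s^2/\lambda$. Since $\E\rho=\Delta$, we have $\E\kl(\rho,u)=\E\kl(\rho,\Delta)+\kl(\Delta,u)$. Given $\zeta$, the variables $X,\tilde X$ are i.i.d.\ and centred. The logarithmic term therefore has mean
$\tfrac12\E K(\tilde X-X)=\tfrac12\E\varphi(\tilde X-X)+\E s^2/(2\lambda)$.
\end{proof}

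\begin{lemma}\label{lem:z}
If $d>0$, $\eta+z(d)\ge1$ and $z(d)<2/9$, then $F(d)>0$.
\end{lemma}

\begin{proof}
Put $M=e^{K(d)}=\eta/z(d)$. The hypotheses give $M>7/2$ and $\eta\ge M/(M+1)$. Hence $v=(1-\eta^2)/2\le(2M+1)/\{2(M+1)^2\}$, and
\[
2\cosh d=2+\frac{2(M-1)}v\ge2M^2+M-\frac12-\frac3{2(2M+1)}\ge2M^2+M-\frac{11}{16}.
\]
In particular $e^{-d}<1/4$, so $e^d\ge2M^2+M-1$. Since $t\coth(t/2)$ is increasing, \eqref{eq:F} gives
\[
dK'(d)\ge\frac{(M-1)(2M+1)}{2M^2+M-2}\,\log(2M^2+M-1).
\]
With $y=1/M\in(0,2/7)$, the right side exceeds $2K(d)=2\log M$ if and only if
\[
\log(2+y-y^2)>\frac{2y\log(1/y)}{1-y^2/(2-y)} .
\]
Both sides are increasing on $(0,2/7]$. For $y\le1/5$, the right side is at most $\frac9{22}\log5<\log2$, because $5^9<2^{22}$. For $1/5\le y\le2/7$, it is at most $\frac35\log3.5$, and the left side is at least $\log2.16$. Finally $3.5^3<43<47<2.16^5$.
\end{proof}

\begin{lemma}[Kernel bound]\label{lem:kernel}
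Let $d>0$, $\lambda=K'(d)/d$ and $\varphi(t)=K(t)-\lambda t^2/2$, so that $\varphi'(d)=0$ and $\varphi(d)=-F(d)/2$. Suppose that either (i) $F(d)=0$, or (ii) $F(d)<0$ and $\eta+z(d)\ge1$. Then $\E\varphi(X'-X)\le\varphi(d)/2$ for every bounded random variable $X$.
\end{lemma}

\begin{proof}
\emph{Case (i).} We have $F(0)=F'(0)=0$ and $F''(t)=tK'''(t)$. By \eqref{eq:derivs}, on $(0,\infty)$ the function $F''$ is either negative, or positive and then negative. The first option contradicts $F(d)=0$. Under the second, $F>0$ on $(0,d)$ and $F<0$ on $(d,\infty)$. Since $(K/t^2)'=F/t^3$, the maximum of $K(t)/t^2$ is $K(d)/d^2=\lambda/2$. So $\varphi\le0=\varphi(d)$.

\emph{Case (ii).} Now $\varphi(d)>0$. Define $C(t)=\varphi(d)\{3(t/d)^2-2(t/d)^3\}$ on $[0,d]$, and extend it to an even function of period $2d$. Then $C$ is twice continuously differentiable, and $C''$ is a triangular wave with minimum at $d$. Its Fourier series is
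\[
C(t)=\varphi(d)\Bigl\{\frac12-\frac{48}{\pi^4}\sum_{k=1,3,5,\dots}\frac{\cos(k\pi t/d)}{k^4}\Bigr\}.
\]
Since $\E\cos\{\theta(X'-X)\}=|\E e^{i\theta X}|^2\ge0$, we get $\E C(X'-X)\le\varphi(d)/2$. It remains to prove that the even function $\chi=\varphi-C$ is nonpositive.

Lemma~\ref{lem:z} gives $z(d)\ge2/9$. Also $\eta>1/2$, because $z(d)<\eta$, and hence $1<A<5/4$. We have $\Psi(0)>0$ and
\[
\Psi(2/9)=-\tfrac23A^2+\tfrac{43}{27}A-\tfrac{232}{243}<0,\qquad\Psi(1)=(A-1)(10-3A)>0 .
\]
The first inequality holds because the discriminant is $-7/729$. The cubic $\Psi$ thus has exactly one root in each of $(0,2/9)$, $(2/9,1)$ and $(1,\infty)$. As $t$ runs through $[0,d]$, $z(t)$ decreases within $[2/9,1)$. So $K''''$ changes sign at most once on $[0,d]$, and only from positive to negative.

On $(0,d)$, the function $\chi'''=K'''+12\varphi(d)/d^3$ starts positive and has derivative $K''''$. It therefore has at most one zero, and is negative after that zero. Both $\chi$ and $\chi'$ vanish at $0$ and at $d$. By Rolle's theorem, $\chi''$ has two zeros in $(0,d)$. Hence $\chi'''$ does have a zero, and $\chi''$ has the sign pattern $-,+,-$. It follows that $\chi'$ is negative and then positive on $(0,d)$, so $\chi\le0$ on $[0,d]$.

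This argument also gives $\chi''(d)<0$ and $\chi'''(d-)<0$. In particular $K'''(d)<0$, and by \eqref{eq:derivs}, $K'''<0$ on $[d,\infty)$. For $t\ge d$ we obtain
\[
\varphi''(t)\le\varphi''(d)<C''(d)\le C''(t).
\]
So $\chi$ is concave on $[d,\infty)$ with $\chi(d)=\chi'(d)=0$, and it is nonpositive there too.
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
Let $0<\Delta\le1/4$ and $0<\beta<1$. There are $\omega\in(0,1/4]$, $u\in(0,1/2)$ and $d>0$ satisfying \eqref{eq:mean} and \eqref{eq:ent}, such that either $F(d)=0$, or $F(d)<0$ and $\omega=1/4$.
\end{lemma}

\begin{proof}
Fix $d>0$, put $c=\cosh d-1$, and regard $F(d)$ as a function of $v\in[0,1/2]$. It vanishes at $v=0$. Its derivative has the sign of $d\sinh d-2c(1+vc)$, which is positive at $v=0$ and decreasing in $v$. At $v=1/2$, it equals $d\tanh(d/2)-4\log\cosh(d/2)$, which is negative by strict concavity of $\tanh$ on $(0,\infty)$. So there is a unique $u^\circ(d)\in(0,1/2)$ at which $F(d)=0$, and $F(d)<0$ for $u\in(u^\circ,1/2)$. By the implicit function theorem, $u^\circ$ is continuous.

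The left side of \eqref{eq:mean} equals $u+\omega\{\eta-z(d)\}$. It is strictly increasing in $\omega$. For $\omega\in[0,1/4]$, it also increases strictly from $0$ to $1/2$ as $u$ runs through $(0,1/2)$. Let $\omega^\circ(d)\in\R$ solve \eqref{eq:mean} at $u=u^\circ(d)$. Let $\omega(d)$ be the point of $[0,1/4]$ nearest to $\omega^\circ(d)$, and let $u(d)$ solve \eqref{eq:mean} at $\omega=\omega(d)$. These functions are continuous. If $0\le\omega^\circ\le1/4$, then $u(d)=u^\circ$ and $F(d)=0$. If $\omega^\circ>1/4$, then $\omega(d)=1/4$, $u(d)>u^\circ$ and $F(d)<0$.

Let $L(d)$ be the left side of \eqref{eq:ent} along this path. It is continuous, and equals $\HH(\Delta)$ whenever $\omega(d)=0$. As $d\to0$, $|u_{\pm d}-u|\le d/4$ gives $L(d)\to\HH(\Delta)$.

Now let $d\to\infty$ with $u=u^\circ(d)$. By \eqref{eq:F}, $K(d)/(1-e^{-K(d)})=(d/2)\coth(d/2)$, so $K(d)=d/2+o(1)$. Hence $z(d)\to0$ and $v=(e^{K(d)}-1)/c\to0$. This means that $u\to0$, $u_{-d}\to0$ and $u_d\to1$. For large $d$, Lemma~\ref{lem:z} and $F(d)=0$ force $\eta+z(d)<1$. At $\omega=1/4$, the left side of \eqref{eq:mean} then exceeds $1/4\ge\Delta$, while at $\omega=0$ it equals $u^\circ<\Delta$. So $0<\omega^\circ<1/4$ and $u(d)=u^\circ(d)$ for large $d$, and $L(d)\to0$.

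By the intermediate value theorem, $L(d)=(1-\beta)\HH(\Delta)$ for some $d$. Since $\beta>0$, this $d$ has $\omega(d)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:green}}

\paragraph{(a).}
Take $(\omega,u,d)$ from Lemma~\ref{lem:exist}, and put $\lambda=K'(d)/d$. If $F(d)<0$, then $\omega=1/4$ and $\eta+z(d)=2-4\Delta\ge1$. So Lemma~\ref{lem:kernel} applies in both cases, and we use it conditionally on $\zeta$. Together with Lemma~\ref{lem:dual}, it shows that every $\infty$-admissible rule satisfies
\begin{equation}\label{eq:final}
\frac{\E s^2}{2\lambda}\le\kappa+\kl(\Delta,u)+\frac{\varphi(d)}4 .
\end{equation}
Consider the green-list rule with these parameters and $x(1-x)=\omega$. Its score satisfies $s/\lambda=d(U-x)$, so $\rho=u_{\tilde X-X}$. It spends the whole budget, so equality holds in Lemma~\ref{lem:dual}. Moreover $\frac12\E\varphi(\tilde X-X)=\omega\varphi(d)=\varphi(d)/4$, because $\omega=1/4$ or $\varphi(d)=0$. The rule thus attains \eqref{eq:final} and is optimal. Every triple in \eqref{eq:greenvalue} defines an admissible rule with information $\omega(u_d-u_{-d})^2$, and \eqref{eq:greenvalue} follows.

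\paragraph{(b).}
For the lower bound, take Bernoulli$(x)$ labels with $x(1-x)=\Delta$, and a shared coin with success probability $\beta$. Put $\rho=\ind\{U'>U\}$ on success and $\rho=\Delta$ otherwise. This rule is admissible and has information $\beta\Delta$.

For the upper bound, use Lemma~\ref{lem:dual} with $u=\Delta$ and $\lambda=\sup_{t>0}2K(t)/t^2$. Then $\varphi\le0$, so $\cI_\infty\le2\lambda\beta\HH(\Delta)$. Put $\ell=\log(1/\Delta)$. For $t\le\ell/2$, we have $K(t)\le\Delta t^2\cosh t\le\sqrt\Delta\,t^2$. For $t\ge\ell/2$,
\[
K(t)\le\log(1+\Delta e^t)\le(t-\ell)_++\log2\le\frac{t^2}{4\ell}+\frac{4t^2\log2}{\ell^2}.
\]
Hence $2\lambda\le(1+o(1))/\ell$. Since $\HH(\Delta)=(1+o(1))\Delta\ell$, the claim follows.

\paragraph{(c).}
Take uniform labels on $(0,1)$ and $\rho_k=\ind\{\lceil kU'\rceil>\lceil kU\rceil\}$. The mean and information are $(1/4,1/4)$ for $k=2$, and $(1/3,8/27)$ for $k=3$. Put $\theta=12(\Delta-1/4)\in(0,1]$. Let the shared variable select $\rho_3$ with probability $\beta\theta$, $\rho_2$ with probability $\beta(1-\theta)$, and the constant $\Delta$ otherwise. This rule is admissible. Its information is $\beta(1/4+5\theta/108)$, which exceeds $1/4$ for $\beta$ near $1$. A green-list rule has information at most $\omega\le1/4$. \qed

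\subsection{Proof of Corollary~\ref{cor:phase}}

Fix $m<\infty$. If $r=0$, then \eqref{eq:betam} shows that Theorem~\ref{thm:digit}(b) applies for large $n$, so $\cI_m\asymp n^{-2q}$. If $r>0$, then $m\kappa/\Delta\asymp n^{-r}\log n\to0$, and Theorem~\ref{thm:weak} gives $\cI_m\asymp n^{-2q-r}\log n$. Theorem~\ref{thm:green}(b) gives $\cI_\infty\asymp n^{-q-r}$. In each case, apply Theorem~\ref{thm:risk} with $\tau=\infty$ or $\tau=0$. \qed

\end{document}
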